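# A Cube-Root Law for Noiseless Language Evolution on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The aim of this paper is to find out how many examples the agents of a society must exchange in order to arrive at a common language. We work in the model of [Cucker, Smale, and Zhou 2004], cited below as CSZ.

In that model each of $k$ agents holds a language, a function from objects to signals taken from a compact convex class $\mathcal F$. At every step an agent hears $m$ object-signal pairs and adopts the element of $\mathcal F$ which fits them best in the sense of least squares. The speakers are chosen according to a stochastic matrix $\Lambda$. Let $\gamma$ be the spectral gap of $\Lambda$. Corollary 2 of CSZ brings the root mean square disagreement below $\tau$ with a sample size of order at least $\gamma^{-2}\tau^{-2}$.

That corollary allows for noise. We study the basic case of the model, in which a listener receives exactly what the speaker says. Here the sample size can be reduced greatly, and we determine how far.

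**Main Result.** *Suppose that the set of objects is finite, communication is noiseless, the communication matrix is symmetric and weakly irreducible, and the non-zero entries of $\Lambda$ are bounded below by a constant.*

**(i)** *If $m\ge C\gamma^{-1/3}$ then, for every compact convex class and every initial state, the expected squared disagreement decays at least as fast as $(1-\gamma/2)^t$, down to a level exponentially small in $m$.*

**(ii)** *The exponent $1/3$ cannot be lowered. On a ring with an odd number $k$ of agents, $\gamma^{-1/3}$ has order $k^{2/3}$. If $C\ln k\le m\le ck^{2/3}$, there are a compact convex class on six objects, depending on $k$ and $m$, and an initial state for which, with high probability, the disagreement stays above $1/2$ for $e^{cm}$ steps.*

Precise statements are Theorems 1 and 2. On a ring, then, dividing $m$ by a constant can raise the worst-case time to agreement from order $k^2$ to $\exp(ck^{2/3})$. This happens although the class is convex, so that the limit $m\to\infty$ of the dynamic is plain averaging.

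The cause is a bias of constrained least squares. If an agent's neighbors differ by $g$, the averages it hears fluctuate by about $|g|/\sqrt m$. The law of this fluctuation depends, to relative order $m^{-1/2}$, on how often each object was mentioned. The same counts perturb the metric of the fit, again by $m^{-1/2}$. A convex constraint can turn the correlation of these effects into a drift of size $|g|m^{-3/2}$. We prove that the part of the drift which harms agreement is never of larger order. We also show that a thin convex class can make the drift follow any prescribed smooth vector field (Theorem 3).

Several later works treat learning from other learners. Sarwate and Javidi [2015] study consensus by linear updates from exchanged samples, and Chazelle and Wang [2019] sustain Bayesian iterated learning by varying the lengths of the sessions. Xu, He, and Cheng [2025] relate the bias of a single recursively trained estimator to the growth of its sample size. Wu, Zhou, and Su [2026] characterize model collapse in networks of estimators through the interaction graph. For a single step, Kur, Putterman, and Rakhlin [2023] trace the suboptimality of least squares over convex classes to its bias. None of these works determines how $m$ must depend on $\gamma$. The states used in part (ii) are modelled on the twisted states of oscillator rings [Wiley, Strogatz, and Girvan 2006]. There the circle is the given state space, while here the bias has to create it.

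## 2 The noiseless learning dynamic

Let $X$ be a finite set of objects with probabilities $\rho_x>0$. Let $Y\subset\mathbb R^l$ be a compact convex set of signals, of diameter $M$, and let $\mathcal F\subseteq Y^X$ be compact and convex. We write $\|f\|^2=\sum_x\rho_x|f(x)|^2$.

The communication matrix $\Gamma$ is a symmetric non-negative $k\times k$ matrix with positive row sums. Dividing each row by its sum gives $\Lambda=(\lambda_{ij})$. Let $\pi$ be the probability vector proportional to the row sums. Then $\pi_i\lambda_{ij}=\pi_j\lambda_{ji}$, so $\Lambda$ is self-adjoint with respect to $\pi$. As in CSZ we assume *weak irreducibility*: the eigenvalue $1$ is simple, and the largest modulus $\alpha_*$ of the other eigenvalues is less than $1$. Put $\gamma=1-\alpha_*$.

**Definition 1** In the *noiseless learning dynamic* a state $f^{(t)}\in\mathcal F^k$ is updated as follows. Agent $i$ receives $m$ independent pairs $(x_\nu,y_\nu)$. Each is produced by drawing $x_\nu$ from $\rho$, independently drawing a speaker $j$ with probability $\lambda_{ij}$, and setting $y_\nu=f_j^{(t)}(x_\nu)$. The agent then adopts
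$$f_i^{(t+1)}\in\arg\min_{f\in\mathcal F}\sum_{\nu=1}^m|f(x_\nu)-y_\nu|^2 .$$
Given the past, the agents' samples are independent. Ties are broken by any measurable rule depending on the past and on the agent's own sample.

The *disagreement* $D(f)$ of a state is defined by
$$D(f)^2=\min_{h\in\mathcal F}\sum_i\pi_i\|f_i-h\|^2 .$$
The minimum is attained at $\bar f=\sum_i\pi_if_i$. For uniform $\pi$, the number $\sqrt k\,D(f)$ is the distance to the diagonal used in CSZ.

**Example 1** In the *ring* of $k\ge3$ agents, $k$ odd, agent $i$ listens to $i-1$ and $i+1$ modulo $k$ with probability $1/2$ each. The eigenvalues of $\Lambda$ are $\cos(2\pi j/k)$. Hence $\gamma=1-\cos(\pi/k)$, which has order $k^{-2}$.

## 3 Statement of the Main Result

**Theorem 1** *In the setting of Section 2, assume that every non-zero $\lambda_{ij}$ is at least $\lambda>0$. There are $C,c>0$, depending only on $\rho$, $l$ and $\lambda$, such that if $m\ge C\gamma^{-1/3}$ then, for every initial state and every $t$,*
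$$\mathbf E\,D(f^{(t)})^2\le\Big(1-\frac\gamma2\Big)^tD(f^{(0)})^2+M^2e^{-cm}.\tag{1}$$
*Without the assumption on the entries, (1) holds for $m\ge C\gamma^{-1/2}$, with constants depending only on $\rho$.*

The assumption holds with $\lambda=1/d$ when agents listen equally to their neighbors in a graph of degree at most $d$. Markov's inequality gives the following consequence.

**Corollary 1** *Under the assumptions of Theorem 1, let $0<\tau\le M$ and $0<\delta<1$, and put $L=\ln(2M^2/(\delta\tau^2))$. If $m\ge C\gamma^{-1/3}+L/c$ then, for each $t\ge2L/\gamma$, we have $D(f^{(t)})\le\tau$ with probability at least $1-\delta$.* □

**Theorem 2** *There are absolute constants $C,c>0$ with the following property. Let $X$ consist of six equally likely objects and let $Y$ be the disc of radius $3$ about the origin of $\mathbb R^2$. Consider the ring of Example 1 and suppose that*
$$C\ln k\le m\le ck^{2/3}.$$
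*Then there are a compact convex class $\mathcal F\subset Y^X$ and an initial state such that, for every rule for ties,*
$$\operatorname{Prob}\big\{D(f^{(t)})\ge\tfrac12\ \text{ for all }t\le e^{cm}\big\}\ge1-e^{-cm}.$$

**Corollary 2** *Theorem 1 is false if $1/3$ is replaced by a smaller exponent.*

PROOF. Take $k$ large and odd, $m=\lfloor ck^{2/3}\rfloor$ and $t=k^3$. The right-hand side of (1) tends to zero. By Theorem 2 the left-hand side does not. □

**Remark 1** **(i)** The constants of Theorem 1 do not depend on the shape of $\mathcal F$, and it is this uniform statement which is sharp. The class in Theorem 2 has to vary with $k$; see §7.1.

**(ii)** Inequality (1) concerns each time separately. It does not exclude the occasional excursions discussed in Remark 5(ii) of CSZ.

## 4 Proof of Theorem 1

Here and below the values of $C$ and $c$ may change from line to line.

### 4.1 Gaussian approximation

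We use two published results, the first in this section and the second in Section 5. The first is a consequence of [Bonis 2020, Theorem 1]. The second is Tusnády's lemma; see [Bretagnolle and Massart 1989].

**Proposition 1** **(i)** *Let $X_1,\dots,X_n$ be independent, identically distributed vectors in $\mathbb R^d$ with mean zero, identity covariance and $|X_1|\le b$. Then $n^{-1/2}\sum X_\nu$ can be coupled with a standard Gaussian vector at expected distance at most $C(d,b)/\sqrt n$.*

**(ii)** *A sum $S$ of $n$ independent uniform signs can be coupled with a standard Gaussian $Z$ so that $|S-\sqrt nZ|\le2+Z^2/4$.* □

### 4.2 One learning step

Fix a state $f$ and write $f'$ for the next state. Put
$$F_i=\sum_j\lambda_{ij}f_j\in\mathcal F,\qquad v_i=\sum_j\lambda_{ij}\|f_j-F_i\|^2 .$$

**Lemma 1** *For every $h\in\mathcal F$,*
$$\mathbf E\|f_i'-h\|^2\le\|F_i-h\|^2+\frac{Cv_i}m+\frac{C\sqrt{v_i}}{m^s}\,\|F_i-h\|+CM^2e^{-cm}.$$
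*One may always take $s=1$. If the non-zero $\lambda_{ij}$ are at least $\lambda$, one may take $s=3/2$.*

PROOF. Let $n_x$ be the number of occurrences of $x$ in the sample. Let $N$ be the operator of multiplication by $n_x/(m\rho_x)$, and let $B=N-I$. Then $B$ is bounded, $\mathbf EB=0$ and $\mathbf E\|B\|^2\le C/m$. By Hoeffding's inequality the event $\mathcal G=\{\|B\|\le1/2\}$ fails with probability at most $Ce^{-cm}$. Its complement accounts for the last term of the statement.

On $\mathcal G$, let $\xi(x)$ be the average of the signals heard for $x$, minus $F_i(x)$. Given the counts, $\xi$ has mean zero and mean square norm at most $Cv_i/m$. The displacement $\delta=f_i'-F_i$ minimizes $\langle N(\xi-\delta),\xi-\delta\rangle$ over the convex set $K=\mathcal F-F_i$, which contains $0$. Thus $e=\xi-\delta$ satisfies
$$\langle Ne,q-\delta\rangle\le0\qquad(q\in K).\tag{2}$$
Taking $q=0$ shows that $\|\delta\|+\|e\|\le C\|\xi\|$. For $q=h-F_i$, (2) gives $\langle e,q\rangle\le\langle Ne,\delta\rangle-\langle Be,q\rangle$. Therefore
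$$\|\delta-q\|^2\le\|q\|^2+C\|\xi\|^2-2\langle\xi,q\rangle-2\langle Be,q\rangle .$$
It remains to prove that
$$\|\mathbf E[1_{\mathcal G}Be]\|\le C\sqrt{v_i}\,m^{-s}.\tag{3}$$
For $s=1$ this follows from the bounds already stated.

For $s=3/2$, let $\delta_0$ be the point of $K$ nearest to $\xi$ in the norm $\|\cdot\|$, and let $e_0(\xi)=\xi-\delta_0$. The map $e_0$ is $1$-Lipschitz and vanishes at $0$. From $\langle e_0,\delta-\delta_0\rangle\le0$ and (2) we get
$$\|\delta-\delta_0\|^2=\langle e_0-e,\delta-\delta_0\rangle\le\langle Be,\delta-\delta_0\rangle .$$
Hence $\|e-e_0\|\le C\|B\|\|\xi\|$, and replacing $e$ by $e_0(\xi)$ in (3) costs at most $C\sqrt{v_i}\,m^{-3/2}$.

Let $J$ be the random speaker. Let $Z(x)$, $x\in X$, be independent centered Gaussian vectors with the covariances of $f_J(x)$. On the span of its values, $f_J(x)-F_i(x)$ is the image of a vector with identity covariance under a linear map of norm at most $C\sqrt{v_i}$. That vector is bounded by $\sqrt{l/\lambda}$, since its atoms have probability at least $\lambda$. Given counts in $\mathcal G$, Proposition 1(i) therefore couples $\xi(x)$ with $Z(x)/\sqrt{n_x}$ at expected distance at most $C\sqrt{v_i}/m$, independently for each $x$.

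Put $\xi^\circ(x)=Z(x)/\sqrt{m\rho_x}$ and $\bar e=\mathbf E\,e_0(\xi^\circ)$. On $\mathcal G$ we obtain
$$\big\|\mathbf E[e_0(\xi)\mid\text{counts}]-\bar e\big\|\le C\sqrt{v_i}\Big(\frac1m+\frac{\|B\|}{\sqrt m}\Big).$$
The vector $\bar e$ is deterministic and has norm at most $C\sqrt{v_i/m}$. Also $\|\mathbf E[1_{\mathcal G}B]\|\le Ce^{-cm}$, because $\mathbf EB=0$. Multiplying by $1_{\mathcal G}B$ and taking expectations proves (3). □

### 4.3 Conclusion

Put $v=\sum\pi_iv_i$. Since $\pi\Lambda=\pi$, every $h$ satisfies
$$\sum_i\pi_i\|F_i-h\|^2=\sum_i\pi_i\|f_i-h\|^2-v.\tag{4}$$
For $h=\bar f$ the left-hand side is at most $\alpha_*^2D(f)^2$. Thus
$$v\ge\gamma D(f)^2.\tag{5}$$
Average Lemma 1 over $i$ with $h=\bar f$. By the Cauchy–Schwarz inequality, (4) and (5),
$$\mathbf E\,D(f')^2\le D(f)^2-\Big(1-\frac Cm-\frac C{m^s\sqrt\gamma}\Big)v+CM^2e^{-cm}.$$
If $m$ is at least a large multiple of $\gamma^{-1/(2s)}$, the bracket is at least $1/2$. Using (5) again and iterating gives (1), with last term $2CM^2e^{-cm}/\gamma$. As $1/\gamma\le m^3$ and $m$ is large, this term takes the stated form after decreasing $c$. □

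## 5 A convex class with prescribed bias

In this section $X=\{1,\dots,6\}$ carries the uniform measure. We fix a smooth vector field $u$ on $\mathbb R^2$. Constants may depend on $u$ and on nothing else.

### 5.1 The class

Let $\mathcal Z=\{z\in(\mathbb R^2)^6:\sum_xz_x=0\}$, with its Euclidean norm. Each function $f:X\to\mathbb R^2$ can be written uniquely as $f(x)=a+w_x$ with $w\in\mathcal Z$. We call $a$ its *mean signal*.

For $q\in\mathbb R^2$ and $z\in\mathcal Z\setminus\{0\}$ define
$$\Theta_q(z)=\frac3{|z|^2}\sum_x\langle q,z_x\rangle|z_x|^2-\frac2{|z|^4}\sum_{x,y}\langle q,z_y\rangle\langle z_y,z_x\rangle|z_x|^2 .$$
This is linear in $q$, and smooth and homogeneous of degree one in $z$. Put $\Theta_q(0)=0$. For $\omega\in\mathbb R^2$ and $\zeta\in\mathbb R^6$ we write $\omega\zeta=(\zeta_x\omega)_x$. The coefficients $3$ and $2$ are chosen to make the following derivative independent of $\hat g$.

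**Lemma 2** *Let $\hat g$ be a unit vector of $\mathbb R^2$, let $\zeta\in\mathbb R^6\setminus\{0\}$ have sum zero, and put $V_x=\zeta_x^2-|\zeta|^2/6$. For every $\omega\in\mathbb R^2$,*
$$\langle\nabla\Theta_q(\hat g\zeta),\omega V\rangle=\langle q,\omega\rangle\,\Xi(\zeta),\qquad\Xi(\zeta)=\frac{3|V|^2}{|\zeta|^2}-\frac{2\langle V,\zeta\rangle^2}{|\zeta|^4}\ge\frac{|V|^2}{|\zeta|^2}.$$

PROOF. Note that $\sum\zeta_x^2V_x=|V|^2$ and $\sum\zeta_x^3=\langle V,\zeta\rangle$. By linearity it suffices to treat $\omega=\hat g$ and $\omega\perp\hat g$. In the first case, differentiate $\Theta_q(\hat g\zeta)=\langle q,\hat g\rangle\sum\zeta_x^3/|\zeta|^2$ in the direction $V$.

In the second case, along $z=\hat g\zeta+t\omega V$ we have $\langle z_x,z_y\rangle=\zeta_x\zeta_y+O(t^2)$. Only the factors containing $q$ contribute to the derivative, and they give the same expression. The final inequality is Cauchy–Schwarz. □

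For $|a|\le2$ put
$$\sigma_a(z)=(5-|a|^2)|z|-\eta\,\Theta_{u(a)}(z).$$
We fix $\eta>0$ so small that $0\le\sigma_a(z)\le6|z|$ and $\sigma_a(z)$ is concave in $a$ and convex in $z$. This is possible. The Hessian in $a$ is $(-2I+O(\eta))|z|$. The Hessian in $z$ annihilates $z$, and on $z^\perp$ it is at least $(1-O(\eta))I/|z|$.

Thus $\sigma_a$ is the support function of a compact convex set $W(a)\subset\mathcal Z$, which contains $0$ and lies in the ball of radius $6$. For $0<H\le1/6$ define
$$\mathcal F_H=\{x\mapsto a+w_x:\ |a|\le2,\ w\in HW(a)\}.$$
The condition on $w$ says that $\langle z,w\rangle\le H\sigma_a(z)$ for all $z$. By concavity in $a$, the class $\mathcal F_H$ is compact and convex. Its elements take values in the disc of radius $3$.

**Theorem 3** *There are $\mu,C>0$, depending only on $u$, with the following property. Let an agent learn in $\mathcal F_H$ from $m$ noiseless examples, each produced with probability $1/2$ by one of two languages $a^\pm+w^\pm\in\mathcal F_H$. Put $\bar a=(a^++a^-)/2$ and $g=(a^+-a^-)/2$. Suppose that, for some $0<r\le1/2$,*
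$$m\ge r^{-10},\qquad|\bar a|\le\frac32,\qquad\frac{H\sqrt m}{r^2}\le|g|\le\frac rm.\tag{6}$$
*Let $a'$ be the mean signal of the language adopted, and let $\bar y$ be the average of all signals heard. Then $|a'-\bar y|\le CH$ and*
$$\Big|\mathbf Ea'-\bar a-\frac{\mu H}m\,u(\bar a)\Big|\le\frac{CrH}m .$$

### 5.2 Projections

Let $\Pi_a$ be the nearest point map onto $W(a)$. Gradients of $\sigma_a$ are taken in $z\in\mathcal Z$, with the convention $\nabla\sigma_a(0)=0$.

**Lemma 3** *For all $y\in\mathcal Z$ we have $|\Pi_a(y)-\Pi_{a'}(y)|\le C|a-a'|$.*

PROOF. We have $|\nabla\sigma_a-\nabla\sigma_{a'}|\le\delta:=C|a-a'|$. In particular $W(a)$ and $W(a')$ are within Hausdorff distance $\delta$. Let $w=\Pi_a(y)$ and $w'=\Pi_{a'}(y)$.

Some maximizer $w''$ of $\langle y-w',\cdot\rangle$ on $W(a)$ lies within $\delta$ of $w'$. Indeed, if $y\ne w'$ then $w'=\nabla\sigma_{a'}(y-w')$ and we take $w''=\nabla\sigma_a(y-w')$. If $y=w'$, every point of $W(a)$ is a maximizer. Adding $\langle y-w',w''-w\rangle\ge0$ and $\langle y-w,w-w''\rangle\ge0$ gives
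$$|w-w'|^2\le\langle w-w',w''-w'\rangle\le\delta|w-w'|.\qquad\square$$

Fix a smooth function $\chi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$.

**Lemma 4** *Let $|w_0|\le6$ and $0<\varepsilon\le r$. Put*
$$\Psi(z)=\Pi_a(w_0+z/\varepsilon),\qquad\Phi(z)=\chi(|z|/r)\nabla\sigma_a(z).$$
*If $R=\Psi-\Phi$ or $R=\nabla\sigma_a-\Phi$ then, for $z^\circ\ne0$,*
$$|R(z)-R(z^\circ)|\le C\,\frac{r|z-z^\circ|+|z-z^\circ|^2}{|z^\circ|^2}.$$

PROOF. Both functions are bounded, which settles the case $|z-z^\circ|\ge|z^\circ|/2$. For the other case it suffices to bound the local Lipschitz constant at each $z\ne0$ by $Cr/|z|^2$. The function $\nabla\sigma_a-\Phi$ vanishes for $|z|\ge2r$ and has derivative $O(1/|z|)$, so it satisfies this bound.

It remains to consider $\Psi-\nabla\sigma_a$. For $|z|\le24\varepsilon$ its local Lipschitz constant is at most $1/\varepsilon+C/|z|\le C\varepsilon/|z|^2$. For $|z|>24\varepsilon$ the point being projected lies outside $W(a)$, so
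$$\Psi(z)=\nabla\sigma_a(\tilde z),\qquad\tilde z=z+\varepsilon(w_0-\Psi(z)),\qquad|\tilde z-z|\le12\varepsilon\le|z|/2 .$$
Since $\nabla^2\sigma_a\ge0$, the implicit function theorem gives
$$\Psi'(z)=\big(I+\varepsilon\nabla^2\sigma_a(\tilde z)\big)^{-1}\nabla^2\sigma_a(\tilde z)=\nabla^2\sigma_a(z)+O(\varepsilon/|z|^2).\qquad\square$$

### 5.3 Proof of Theorem 3

Put $\bar w=(w^++w^-)/2$ and $\tilde w=(w^+-w^-)/2$. The signals heard are
$$y_\nu=\bar a+\bar w_{x_\nu}+s_\nu(g+\tilde w_{x_\nu}),$$
where the $s_\nu$ are independent uniform signs, independent of the objects. In particular $\mathbf E\bar y=\bar a$. Let $p_x$ be the frequency of $x$ in the sample, and put
$$b_x=p_x-\tfrac16,\qquad S_x=\sum_{\nu:\,x_\nu=x}s_\nu,\qquad S=\sum_xS_x,\qquad\zeta_x=\frac{S_x-p_xS}{\sqrt m}.$$
The letter $Q$ will denote non-negative random variables each of whose moments is bounded by a constant. For instance, $|b|\le Q/\sqrt m$ and $|S_x|\le Q\sqrt m$.

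*Step 1: optimality conditions.* Let $a'+w'$ be the language adopted, and put
$$e_x=\frac1m\sum_{\nu:\,x_\nu=x}(y_\nu-a'-w'_x).$$
Since $H\le|g|$, the competitor $\bar a+\bar w$ has all its residuals bounded by $7|g|$. Hence $\sum|e_x|\le7|g|$, and some residual of $a'+w'$ is at most $7|g|$. It follows that $|a'-\bar a|\le20|g|$, and so $|a'|<2$.

By convexity, $(a',w')$ maximizes the linear functional $\sum_x\langle e_x,a+w_x\rangle$ on $\mathcal F_H$. Let $P$ be the orthogonal projection onto $\mathcal Z$. Then $Pe$ lies in the normal cone of $HW(a')$ at $w'$. Moreover $a'$ is an interior maximum of $a\mapsto\langle\sum e_x,a\rangle+H\sigma_a(Pe)$, which gives $|\sum e_x|\le CH|g|$. Since $\sum w_x'=0$, this reads
$$a'=\bar y-\sum_xb_xw'_x+O(H|g|).\tag{7}$$
The first assertion follows.

From (7) we also get $a'-\bar a=gS/m+O(HQ/\sqrt m)$. Substituting this in the definition of $e$ gives
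$$6Pe=\bar w-w'+\frac6{\sqrt m}\,g\zeta+O(HQ/\sqrt m).$$
Put $\hat g=g/|g|$ and $\varepsilon=H\sqrt m/(6|g|)\le r^2$. Define $\Psi$ and $\Phi$ as in Lemma 4, with $a=\bar a$ and $w_0=\bar w/H$. The normal cone condition says that $w'/H=\Pi_{a'}\big((w'+6Pe)/H\big)$. By Lemma 3, there is a random $z\in\mathcal Z$ with
$$w'/H=\Psi(z)+O(|g|),\qquad|z-\hat g\zeta|\le r^2Q/\sqrt m.\tag{8}$$

For a random element $U$ of $\mathcal Z$ write $\mathcal L(U)=\mathbf E\sum_xb_xU_x\in\mathbb R^2$. Since $|g|\le r/m$, (7) and (8) yield
$$\mathbf Ea'-\bar a=-H\mathcal L(\Psi(z))+O(rH/m).\tag{9}$$

*Step 2: passage to a Gaussian vector.* Apply Proposition 1(ii) to each $S_x$, given the objects. We obtain independent standard Gaussians $Z_x$, independent of the objects, with $|S_x-\sqrt{mp_x}Z_x|\le2+Z_x^2/4$. Define
$$\zeta^p_x=\sqrt{p_x}Z_x-p_x\sum_y\sqrt{p_y}Z_y ,$$
and let $\zeta^\circ$ be the same expression with every $p_x$ replaced by $1/6$. Then
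$$|\zeta-\zeta^\circ|+|\zeta^p-\zeta^\circ|\le Q/\sqrt m.$$

The vector $\zeta^\circ$ is a non-degenerate Gaussian in a space of dimension five, so $\mathbf E|\zeta^\circ|^{-4}<\infty$. This is the reason for taking six objects. It is also independent of $b$, and $\mathbf Eb=0$. Hence $\mathcal L(R(\hat g\zeta^\circ))=0$ for every bounded function $R$. Subtracting this zero term and applying Lemma 4 and the Cauchy–Schwarz inequality, we get
$$\big|\mathcal L\big((\Psi-\Phi)(z)\big)\big|+\big|\mathcal L\big((\nabla\sigma_{\bar a}-\Phi)(\hat g\zeta^p)\big)\big|\le\Big(\frac rm+\frac1{m^{3/2}}\Big)\mathbf E\frac Q{|\zeta^\circ|^2}\le\frac{Cr}m .$$

The derivatives of $\Phi$ of order $j$ are $O(r^{-j})$. By (8), replacing $\Phi(z)$ with $\Phi(\hat g\zeta)$ changes $\mathcal L$ by $O(r/m)$.

Given the objects, $\zeta=m^{-1/2}\sum_\nu s_\nu(1_{x_\nu}-p)$, where $1_x$ is a coordinate vector. Following Lindeberg, replace the signs one at a time by standard Gaussians. The resulting vector has the conditional law of $\zeta^p$. The first three moments agree, so by Taylor's formula the conditional mean of $\Phi(\hat g\zeta)$ changes by $O(r^{-4}/m)$ in total. The effect on $\mathcal L$ is $O(r^{-4}m^{-3/2})$, which is $O(r/m)$ by (6). Altogether,
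$$\mathcal L(\Psi(z))=\mathcal L\big(\nabla\sigma_{\bar a}(\hat g\zeta^p)\big)+O(r/m).\tag{10}$$

*Step 3: the Gaussian term.* For fixed $p$ let $G(p)=\mathbf E\nabla\sigma_{\bar a}(\hat g\zeta^p)$. When all $p_x>0$, the density of $\zeta^p$ on the vectors of sum zero is a constant multiple of
$$\Big(\prod_xp_x\Big)^{-1/2}\exp\Big(-\frac12\sum_x\frac{\zeta_x^2}{p_x}\Big).$$
At the uniform $p$, its logarithmic derivative in a direction $b$ of sum zero is $18\sum_yb_y\zeta_y^2$. Since $\nabla\sigma_{\bar a}$ is bounded, we may differentiate under the integral and obtain
$$G(p)=G(\tfrac16,\dots,\tfrac16)+18\sum_yb_y\,\mathbf E\big[(\zeta_y^\circ)^2\,\nabla\sigma_{\bar a}(\hat g\zeta^\circ)\big]+O(|b|^2).$$
This holds for all $p$, because $G$ is bounded.

Now $\mathbf Eb_xb_y=(\delta_{xy}-1/6)/(6m)$ and $\mathbf E|b|^3=O(m^{-3/2})$. Form $V$ from $\zeta^\circ$ as in Lemma 2. For each unit vector $\omega$ we get
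$$\big\langle\mathcal L\big(\nabla\sigma_{\bar a}(\hat g\zeta^p)\big),\omega\big\rangle=\frac3m\,\mathbf E\langle\nabla\sigma_{\bar a}(\hat g\zeta^\circ),\omega V\rangle+O(m^{-3/2}).$$
The term $(5-|\bar a|^2)|z|$ of $\sigma_{\bar a}$ contributes an odd function of $\zeta^\circ$, which has mean zero. By Lemma 2 the other term contributes $-\eta\langle u(\bar a),\omega\rangle\,\mathbf E\,\Xi(\zeta^\circ)$ to the expectation. With (9) and (10), this proves the theorem for $\mu=3\eta\,\mathbf E\,\Xi(\zeta^\circ)>0$. □

## 6 Proof of Theorem 2

We choose the bias so that it pulls mean signals toward the unit circle, and start the society wound once around that circle.

At time $t$, give the label $j\in\mathbb Z_k$ to agent $2j+t$. This is a bijection because $k$ is odd. In these labels, agent $j$ at time $t+1$ learns from agents $j$ and $j+1$ at time $t$.

### 6.1 Averaging on the ring

For a function $\varphi$ on $\mathbb Z_k$ put $(\mathcal A\varphi)_j=(\varphi_j+\varphi_{j+1})/2$ and $(\partial\varphi)_j=\varphi_{j+1}-\varphi_j$. Let $K_t$ be the convolution kernel of $\partial\mathcal A^t$.

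**Lemma 5** *There is an absolute constant $C$ such that, for $0<\beta<1$,*
$$\sum_{t\ge0}\|K_t\|_2^2\le4,\qquad\sum_{t\ge0}(1-\beta)^t\|K_t\|_1\le\frac C{\sqrt\beta},\qquad\sum_{t\ge0}\|K_t\|_1\le Ck .$$

PROOF. Parseval's identity gives
$$k\|K_t\|_2^2=\sum_{j=1}^{k-1}4\sin^2(\pi j/k)\cos^{2t}(\pi j/k).$$
Summing over $t$ proves the first bound. On $\mathbb Z$ the kernel of $\mathcal A^t$ is a binomial distribution, which is unimodal with maximum at most $(t+1)^{-1/2}$. Reduction modulo $k$ does not increase $\ell^1$ norms, so $\|K_t\|_1\le2(t+1)^{-1/2}$. This gives the second bound, and the part $t\le k^2$ of the third. For $t>k^2$, the displayed formula gives $\|K_t\|_1\le\sqrt k\|K_t\|_2\le Ck^{-1}e^{-ct/k^2}$. □

### 6.2 Wound states

Identify $\mathbb R^2$ with $\mathbb C$. Fix a smooth field $u$ with $u(a)=-a\ln|a|$ for $1/2\le|a|\le3/2$. Let $\theta\le1/10$ be a small positive absolute constant, to be chosen in §6.3, and put
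$$\kappa=\frac{2\pi}k,\qquad\beta=\theta^{-4}\kappa^2,\qquad H=\frac{\beta m}\mu,\qquad r=\theta^5 .$$
We take $\mathcal F=\mathcal F_H$. Initially agent $j$ uses the constant language $e^{\mathrm i\kappa j}$.

The constants in $O(\cdot)$ below do not depend on $\theta$. The constants of Theorem 2 are chosen after $\theta$, so we may assume that $k$ and $m$ are large, and $m^{3/2}/k$ is small, in terms of $\theta$.

Call a state *wound* if its mean signals can be written $a_j=\exp(\varrho_j+\mathrm i(\kappa j+\varphi_j))$, with real functions $\varrho,\varphi$ on $\mathbb Z_k$ satisfying
$$\|\varrho\|_\infty\le\tfrac1{10},\qquad\|\partial\varrho\|_\infty\le\theta\kappa,\qquad\|\partial\varphi\|_\infty\le\tfrac\kappa{10}.\tag{11}$$
In such a state $|\varphi_j-\varphi_0|\le\pi/10$. By Bessel's inequality,
$$D(f)\ge\Big|\frac1k\sum_ja_je^{-\mathrm i\kappa j}\Big|\ge e^{-1/10}\cos\frac\pi{10}>\frac12 .$$
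It is therefore enough to show that the state remains wound.

Consider one step from a wound state. Put
$$d_j=(\partial\varrho)_j+\mathrm i\big(\kappa+(\partial\varphi)_j\big),\qquad\psi_j=(\mathcal A\varrho)_j+\mathrm i\big(\kappa j+\kappa/2+(\mathcal A\varphi)_j\big).$$
The quantities of Theorem 3 for agent $j$ are $\bar a_j=e^{\psi_j}\cosh(d_j/2)$ and $g_j=e^{\psi_j}\sinh(d_j/2)$. Thus $1/2\le|\bar a_j|\le3/2$ and $\kappa/4\le|g_j|\le\kappa$. Conditions (6) hold as soon as
$$m\ge r^{-10},\qquad\kappa m\le r,\qquad\kappa m^{3/2}\le\mu\theta^4r^2/4 .$$
This is where we use $m\le ck^{2/3}$.

Since $rH/m=\theta\kappa^2/\mu$, Theorem 3 gives
$$a_j'=\bar a_j\big(1-\beta\ln|\bar a_j|+\xi_j+O(\theta\kappa^2)\big),\qquad\xi_j=\frac{a_j'-\mathbf Ea_j'}{\bar a_j},\tag{12}$$
where expectations are conditional on the past. The $\xi_j$ are conditionally independent and centered.

For agent $j$, the variable $\bar y$ is an average of $m$ independent signals within $O(\kappa)$ of $\bar a_j$. Also $a_j'-\bar y=O(H)=O(\kappa/\sqrt m)$. Hoeffding's lemma for each of these two terms, followed by the Cauchy–Schwarz inequality, gives
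$$\mathbf E\,e^{s\operatorname{Re}\xi_j}\le e^{Cs^2\kappa^2/m},\qquad\mathbf E\,e^{s\operatorname{Im}\xi_j}\le e^{Cs^2\kappa^2/m}\qquad(s\in\mathbb R).\tag{13}$$

Suppose that $|\xi_j|\le\theta\kappa$ for all $j$. The bracket in (12) is then $1+O(\theta\kappa)$, and we may take its principal logarithm. We have $\ln\cosh(d_j/2)=d_j^2/8+O(\kappa^4)$. By (11), $\operatorname{Re}d_j^2=O(\kappa^2)$ and $\operatorname{Im}d_j^2=O(\theta\kappa^2)$. Hence the new mean signals are represented by functions $\varrho',\varphi'$ on $\mathbb Z_k$ with
$$\begin{aligned}\varrho'&=(1-\beta)\mathcal A\varrho+\operatorname{Re}\xi+O(\kappa^2),\\ \varphi'&=\mathcal A\varphi+\kappa/2+\operatorname{Im}\xi+O(\theta\kappa^2).\end{aligned}\tag{14}$$

### 6.3 Conclusion

Let $\xi^{(t)}$ be the vector in (12) for the step from $t$ to $t+1$, provided that all states up to time $t$ are wound. Otherwise put $\xi^{(t)}=0$. Define
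$$U^{(t)}=\sum_{s<t}(1-\beta)^s\mathcal A^s\operatorname{Re}\xi^{(t-1-s)},\qquad\tilde U^{(t)}=\sum_{s<t}\mathcal A^s\operatorname{Im}\xi^{(t-1-s)}.$$

Consider a linear combination of the $\operatorname{Re}\xi_j^{(s)}$, or of the $\operatorname{Im}\xi_j^{(s)}$, with deterministic coefficients whose squares sum to at most $\Sigma$. By (13) and successive conditioning, its modulus exceeds $y$ with probability at most $2\exp(-cmy^2/(\kappa^2\Sigma))$. For a coordinate of $\partial U^{(t)}$ or $\partial\tilde U^{(t)}$ we may take $\Sigma=4$, by Lemma 5. For a coordinate of $U^{(t)}$ we may take $\Sigma=1/\beta$.

A union bound now gives $c_1=c_1(\theta)>0$ such that, outside an event of probability $CkTe^{-c_1m}$, all $t\le T$ satisfy
$$\|\xi^{(t)}\|_\infty\le\theta\kappa,\qquad\|U^{(t)}\|_\infty\le\theta,\qquad\|\partial U^{(t)}\|_\infty+\|\partial\tilde U^{(t)}\|_\infty\le\theta^2\kappa.\tag{15}$$

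Assume (15). We prove (11) for $t\le T$ by induction, starting from $\varrho=\varphi=0$. If (11) holds at all times before $t$, then (14) applies to each of the preceding steps. Solving this linear recursion and using Lemma 5, we obtain
$$\begin{aligned}\|\varrho^{(t)}\|_\infty&\le\theta+C\kappa^2/\beta=\theta+C\theta^4,\\ \|\partial\varrho^{(t)}\|_\infty&\le\theta^2\kappa+C\kappa^2/\sqrt\beta=(1+C)\theta^2\kappa,\\ \|\partial\varphi^{(t)}\|_\infty&\le\theta^2\kappa+C\theta\kappa^2k=(\theta^2+2\pi C\theta)\kappa .\end{aligned}$$
Here $C$ does not depend on $\theta$. For a sufficiently small $\theta$ these bounds imply (11) at time $t$, which completes the induction.

Finally take $T=\lfloor e^{cm}\rfloor$. The exceptional probability is at most $e^{-cm}$ when $c$ is small and $m$ exceeds a large multiple of $\ln k$. □

## 7 Additional considerations

### 7.1 On the dependence of the class on the society

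The class of Theorem 2 depends on $k$ and $m$ only through its thickness $H$. Some such dependence is unavoidable. For a fixed class, a sample size logarithmic in $1/\gamma$ already gives approximate agreement at most times.

**Proposition 2** *Fix $\rho$, $Y$ and $\mathcal F$ as in Section 2. There are $C,c>0$ such that, for every symmetric weakly irreducible $\Gamma$, every initial state, all $m\ge C$ and all $T\ge1$,*
$$\frac1T\sum_{t<T}\mathbf E\,D(f^{(t)})^2\le\frac C\gamma\Big(\frac1T+e^{-cm}\Big).$$

PROOF. Let $L$ be the linear span of $\mathcal F-\mathcal F$ and $P_L$ the orthogonal projection onto it. Fix $h$ in the relative interior of $\mathcal F$. We use the notation of Lemma 1, with $\mathcal G$ replaced by $\{\|B\|\le b_0\}$ for a small $b_0$ depending on $\mathcal F$.

Put $N_L=P_LN|_L$ and $\tilde\xi=N_L^{-1}P_LN\xi$. Given the counts, $\tilde\xi$ is centered, with mean square norm at most $Cv_i/m$. Let $q=h-F_i$. The point $\delta+N_L^{-1}(q-\delta)$ of $L$ is within $2b_0M$ of $q$, so it lies in $K$. Using it in (2) gives $\langle\tilde\xi-\delta,q-\delta\rangle\le0$, and hence $\|\delta-q\|\le\|\tilde\xi-q\|$. Therefore
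$$\mathbf E\|f_i'-h\|^2\le\|F_i-h\|^2+Cv_i/m+Ce^{-cm}.$$
By (4) and (5), for $m$ large the expectation of $\sum\pi_i\|f_i^{(t)}-h\|^2$ decreases at step $t$ by at least $\frac\gamma2\mathbf ED(f^{(t)})^2-Ce^{-cm}$. Sum over $t<T$. □

### 7.2 On what remains open

For symmetric societies with arbitrarily small influences $\lambda_{ij}$, Theorems 1 and 2 place the best exponent of $1/\gamma$ between $1/3$ and $1/2$, and we have not determined it. The lower bound on the entries is used only in the Gaussian approximation of Lemma 1. We have also not treated infinite sets of objects in Theorem 1, or sample sizes below $C\ln k$ in Theorem 2.
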